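# The Batch Normalization floor: a staircase of communication costs in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), clients that run Batch Normalization (BN) with their own statistics optimize a biased objective. If the gradient bias is at most $B$, local statistics suffice to reach gradient norm $B$. FedTAN and BN-SCAFFOLD were designed to go below this floor, and we ask what the first step below it costs. Let $T=L\Delta/B^2$, where $L$ is the smoothness and $\Delta$ the initial gap. We prove that improving on the floor by any fixed percentage takes $T^{1-o(1)}$ communication rounds. This holds for every randomized protocol with messages of polynomial length, even with two clients, one BN layer and unlimited local computation. Earlier lower bounds give only a constant in this range. Closer to the floor, the cost falls through infinitely many phase transitions. When the local objective grows quadratically around a convex set of minimizers, reaching gradient norm $B(1-(\ln T)^{-\alpha})$ takes
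$$T^{1/\lceil\alpha\rceil+o(1)}$$
synchronizations of the BN statistics, for every non-integer $\alpha>0$. A deterministic algorithm attains each of these exponents.

## 1 Introduction

Federated Learning trains one model on data that remain with several clients, and its main cost is the number of communication rounds [3]. Batch Normalization [4] fits poorly into this setting, because the loss of a sample depends on statistics of the other samples. With heterogeneous data, each client has different statistics, and the average of the local gradients differs from the centralized gradient.

Wang et al. [2] and Quintana et al. [1] bound this difference by a constant $B$. Their guarantees for FedAvg, and those of [1] for SCAFFOLD [5], stop at a squared gradient norm of order $B^2$. FedTAN [2] removes this floor by synchronizing the BN layers. BN-SCAFFOLD [1] corrects the statistics with control variates, and its best stated rate has leading term $L\Delta/R$ after $R$ rounds.

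This leaves a large gap. Gradient norm $B$ needs no synchronization, whereas the rate $L\Delta/R$ reaches $0.99B$ only after about $T=L\Delta/B^2$ rounds. In this work, we show that this cost is unavoidable up to a factor $T^{o(1)}$, and we determine how it disappears as the target approaches $B$.

### 1.1 Related work

**Batch Normalization in Federated Learning.** The floor was identified in [2] and analyzed for variance reduction algorithms in [1]. Guerraoui et al. [6] propose another way of sharing statistics. These works study particular algorithms. Optimization with a free proxy objective has been studied under similarity of Hessians [11], which is not assumed here.

**Lower bounds for stationary points.** Carmon et al. [7] prove that gradient descent is optimal for smooth non-convex functions, using chains that reveal one coordinate at a time. A chain of $k$ links has gradients about $\sqrt k$ times larger than the target $\varepsilon$. A bound $B$ on the bias therefore limits this approach to $\Omega(\min\{B^2,L\Delta\}/\varepsilon^2)$ rounds, which is a constant near the floor. The closest FL result, by Patel et al. [9], has the same limitation, with first-order heterogeneity in place of $B$. Kornowski's recent bound for Goldstein stationarity [10] also needs a Lipschitz constant that grows with the chain. We construct long chains whose largest gradient exceeds the target by a factor of only $1+o(1)$.

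**Borrowed tools.** Gating the next coordinate of a chain follows [7, 8]. The idea of spreading a squared norm over logarithmically many scales comes from Bourgain's embedding of trees [12]. We also use regularization in the style of Lasry and Lions [13], polynomial designs [14], and a lifting theorem of Chattopadhyay et al. [15].

### 1.2 Contributions

- We prove that the floor is a sharp threshold. Every fixed relative improvement costs $T^{1-o(1)}$ rounds, for arbitrary protocols (Theorem 3.2).
- We find the exponent of the complexity at relative distance $(\ln T)^{-\alpha}$ from the floor. It takes the values $1,\frac12,\frac13,\dots$ and jumps at the integers (Theorem 3.1).
- We give an algorithm, COAST, that attains these exponents. For $\alpha>1$ it improves polynomially on synchronized gradient descent.

## 2 Batch Normalization in Federated Learning

### 2.1 Batch Normalization

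A BN layer maps each channel $y$ to $\hat y=(y-\mu)/\sqrt{\sigma^2+\epsilon_0}$ and then applies an affine map. Here $\mu$ and $\sigma^2$ are the mean and variance over the batch, and $\epsilon_0>0$. We use full batches throughout.

### 2.2 Federated Learning setting

Client $i$ has weight $P_i$ and loss $F_i(w;S)$ under statistics $S$. Let $S_i(w)$ be the statistics of its own data and $S(w)$ those of the pooled data. The centralized and local objectives are
$$F(w)=\sum_iP_iF_i(w;S(w)),\qquad F_i^{\rm loc}(w)=F_i(w;S_i(w)),\qquad F^{\rm loc}=\sum_iP_iF_i^{\rm loc}.$$
As in [2], $\nabla_wF_i(w;S)$ is the gradient of client $i$ when both the statistics and their backward terms are aggregated. Thus $\sum_iP_i\nabla_wF_i(w;S)=\nabla F(w)$.

A *synchronization* at $w$ returns $F(w)$ and $\nabla F(w)$. FedTAN implements it in a number of rounds proportional to the number of BN layers.

## 3 The cost of going below the floor

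### 3.1 Assumptions

**Assumption 3.1 (Smoothness and bounded dissimilarity).** The gradients of $F$ and of every $F_i^{\rm loc}$ are $L$-Lipschitz, $F(0)-\inf F\le\Delta$, and for all $w$,
$$\sum_iP_i\|\nabla F_i^{\rm loc}(w)-\nabla_wF_i(w;S)\|^2\le B^2 .$$

By Jensen's inequality, $F-F^{\rm loc}$ is $B$-Lipschitz.

**Assumption 3.2 (Convex set of local solutions).** The minimizers of $F^{\rm loc}$ form a convex set $\mathcal K$ containing $0$, and $F^{\rm loc}(w)-F^{\rm loc}(0)\ge\frac L4\operatorname{dist}(w,\mathcal K)^2$.

Assumption 3.2 says that training with local statistics has already succeeded, so that $\|\nabla F(0)\|\le B$. It includes constant local objectives. It restricts our upper bound and only strengthens our lower bounds.

### 3.2 Complexity theorems

**Definition 1.** A *solution* is a point with $\|\nabla F(w)\|\le(1-\delta)B$. Consider randomized algorithms that know the functions $F_i^{\rm loc}$, have unlimited computation, and access $F$ by synchronizations. Let $K(T,\delta)$ be the least number of synchronizations that suffices, in every dimension, to output a solution with probability $2/3$ under Assumptions 3.1 and 3.2.

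By rescaling, this number depends on $L,\Delta,B$ only through $T=L\Delta/B^2$.

**Theorem 3.1 (Staircase).** *Fix $\alpha>0$ and let $\delta=(\ln T)^{-\alpha}$. As $T\to\infty$,*
$$T^{\frac1{\lfloor\alpha\rfloor+1}-o(1)}\le K(T,\delta)\le T^{\frac1{\lceil\alpha\rceil}+o(1)} .$$
*The exponents agree unless $\alpha$ is an integer. The upper bound is attained deterministically.*

Control variates are not synchronizations, so we also prove the lower bound without restricting the content of messages. In one *round*, each client sends an arbitrary message to the server and receives a reply. Clients know their own data, and the server produces the output.

**Theorem 3.2 (Arbitrary protocols).** *Fix $\alpha>0$ and let $\delta=(\ln T)^{-\alpha}$. For all large $T$ and every $Q\ge2$, there are a model with one BN layer and a family of two-client datasets with the following properties.*

1. *The model has $\operatorname{poly}(T,\log Q)$ weights and BN channels.*
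2. *Assumptions 3.1 and 3.2 hold on every dataset.*
3. *A randomized protocol that exchanges at most $Q$ bits, and outputs a solution with probability $2/3$ on every dataset, uses at least $T^{1/(\lfloor\alpha\rfloor+1)-o(1)}$ rounds. The $o(1)$ is uniform in $Q$.*

These instances also satisfy the other assumptions of [1]. In its notation, $V=J=\sigma=\sigma_s=0$ and $M<\infty$.

Taking $\alpha=1/2$ gives the bound $T^{1-o(1)}$ for every fixed $\delta>0$. Since the model size is polylogarithmic in $Q$, this covers all protocols with messages of length polynomial in the model size.

The upper bound is proved in Appendix A, and the lower bounds in Appendices B and C.

## 4 The COAST algorithm

Normalize $L=B=1$ and $F^{\rm loc}(0)=0$, so that $\Delta=T$ and $F$ is $1$-Lipschitz on $\mathcal K$. Let $\Pi$ be the projection onto $\mathcal K$.

**Definition 2.** An *$(s,\beta)$-step* is a procedure that, given $x\in\mathcal K$, either halts the whole computation with a solution or returns $x'\in\mathcal K$ with
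$$F(x')-F(x)+\frac{\|x'-x\|^2}{2s}\le-\frac{(1-\beta)s}{2}.$$

By Cauchy–Schwarz, $N$ consecutive $(s,\beta)$-steps form an $(Ns,\beta)$-step.

If a Lipschitz function can be decreased at almost its Lipschitz rate from every point, it is almost concave. A short improvement can then be extrapolated over a long distance. COAST tests each concavity inequality that it uses. When a test fails, an ordinary descent from the tested point must meet a solution.

COAST takes an $(s,\beta)$-step $P$, an $(s,\beta_0)$-step $P_0$, and an integer $a\ge1$. Translate its input point to $0$, and put
$$\gamma=4a^2\beta_0,\qquad e(p,i)=F(p)-F(0)+\frac{\|p\|^2}{2is}+\frac{(1-\beta)is}{2}.$$
Call $(p,i)$ *good* if $e(p,i)\le\gamma is$.

**Algorithm 1: COAST$(P,P_0)$**

1. Set $i=1$ and $p_1=P(0)$.
2. *Coast.* Compute $p_{l+1}=\Pi((1+1/l)p_l)$ for $i\le l<2^a$. If $(p_{2^a},2^a)$ is good, return $p_{2^a}$.
3. By bisection, move $i$ forward to an index with $(p_i,i)$ good and $(p_{i+1},i+1)$ not good.
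4. *Repair.* Set $q=p_{i+1}$, $y_0=P(p_i)$ and $j=\max\{0,\lfloor\log_2(i+1)\rfloor-2\}$.
5. For $0\le l<j$, set $y_{l+1}=\Pi(2y_l-q)$ and $s_l=4a2^ls$, and test
$$F(q)+F(y_{l+1})\le2F(y_l)+\beta_0s_l+\|y_l-q\|^2/s_l.\tag{1}$$
If the test fails, iterate $P_0$ from $y_l$ for $4a2^l$ calls.
6. Increase $i$ by one, set $p_i=y_j$, and go to line 2.

Applied recursively, COAST lengthens a step by a factor $K$ at a cost $T^{o(1)}$, and multiplies $\beta$ by about $\ln K$. The factor $K$ is limited by the budget, because one descent of that length may have to be run. Starting from $\beta\approx(\ln T)^{-\alpha}$, this can be done $\lceil\alpha\rceil-1$ times. Iterating the last step gives one more factor $K$, so that $T\approx K^{\lceil\alpha\rceil}$.

## 5 Comparison of complexity bounds

| Target $\Vert\nabla F\Vert/B$ | Earlier chains [7, 9] | Synchronized gradient descent | This work |
|---|---|---|---|
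| fixed in $(0,1)$ | $\Omega(1)$ | $O(T)$ | $T^{1-o(1)}$ |
| $1-(\ln T)^{-\alpha}$, $0<\alpha<1$ | $\Omega(1)$ | $O(T)$ | $T^{1-o(1)}$ |
| same, $1<\alpha<2$ | $\Omega(1)$ | $O(T)$ | $T^{1/2+o(1)}$ |
| same, $m-1<\alpha<m$ | $\Omega(1)$ | $O(T)$ | $T^{1/m+o(1)}$ |

*Table 1: Number of synchronizations. The last column is both an upper and a lower bound.*

Theorem 3.2 also limits improvements of the rates in [1]. Suppose that a protocol guaranteed
$$\mathbb E\|\nabla F\|^2=O\big((L\Delta)^pB^{2-2p}/R^{q}\big)\quad\text{with }0\le p<q.$$
By Markov's inequality it would reach $B/2$ in $O(T^{p/q})$ rounds, which is impossible. In the term $L\Delta/R$, therefore, the power of $R$ cannot be raised, and no power of $L\Delta$ can be traded for a power of $B^2$.

## 6 Conclusions and discussion

In the worst case, removing one percent of the BN bias has the same polynomial cost as removing ninety-nine percent. Polynomial savings begin at relative distance about $1/\ln T$ from the floor, and they arrive in discrete jumps.

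**Limitations.** We do not determine the exponent at integer $\alpha$, or for $\alpha>1$ without Assumption 3.2. The upper bound counts synchronizations with exact real arithmetic. The results are asymptotic, and we make no practical claim for COAST. The model in Theorem 3.2 has specially designed feature and output maps, and its samples are longer than the bit budget. It shows what the assumptions of [1, 2] can imply, and standard architectures may be easier.

# Appendix

Appendix A analyzes COAST. Appendix B constructs a chain whose gradient norm is almost constant. Appendix C hides this chain, realizes it with a BN layer, and derives both lower bounds.

## A Proof of the upper bound

We keep the normalization of Section 4.

**Lemma A.1 (Basic step).** *There is an $(s,10\delta)$-step with $s\ge1$ that uses at most $\lceil\delta^{-2}\rceil$ synchronizations.*

*Proof.* From $x$, take $\lceil\delta^{-2}\rceil$ normalized gradient steps of length $\delta$, halting if a solution is met. Their total length $s$ satisfies $\delta s\ge1$. Each step decreases $F$ by at least $\delta(1-2\delta)$. The endpoint $y$ therefore has $F(y)\le F(x)-(1-2\delta)s$ and $\|y-x\|\le s$.

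Since $F-F^{\rm loc}$ is $1$-Lipschitz, $F^{\rm loc}(y)\le2\delta s$. Assumption 3.2 gives $\operatorname{dist}(y,\mathcal K)\le\sqrt{8\delta s}\le3\delta s$. Hence $x'=\Pi y$ satisfies $F(x')\le F(x)-(1-5\delta)s$ and $\|x'-x\|\le s$. ∎

**Lemma A.2 (Lengthening).** *Suppose that $\beta+8a^2\beta_0\le1$. Then COAST is a $(2^as,\beta+8a^2\beta_0)$-step. It makes $O(1/\beta_0)$ calls to $P$ and $O(a/\beta_0)$ synchronizations of its own. If a test fails, it halts within $a2^a$ calls to $P_0$.*

*Proof.* **Failed tests.** Suppose that the iteration of $P_0$ in line 5 returns a point $z$. Then
$$F(z)+\frac{\|z-y_l\|^2}{2s_l}\le F(y_l)-\frac{(1-\beta_0)s_l}2.$$
Every $w\in\mathcal K$ satisfies $F(w)\le F(z)+\|w-z\|^2/(2s_l)+s_l/2$. Add this inequality for $w=q$ and $w=y_{l+1}$, and use
$$\|q-z\|^2+\|y_{l+1}-z\|^2\le\|q-z\|^2+\|2y_l-q-z\|^2=2\|y_l-z\|^2+2\|y_l-q\|^2.$$
The result is (1). So if (1) fails, the iteration halts with a solution. Its length is $4a2^l\le a2^a$.

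**Coasting.** The pair $(p_1,1)$ is good. For a good pair, the speed $u=\|p_i\|/(is)$ satisfies $u^2/2-u\le\gamma\le1/2$, so $u\le3$. Coasting does not increase the speed, because $0\in\mathcal K$. Each coasting step thus moves by at most $3s$ and increases $e$ by at most $(3+\frac92+\frac12)s=8s$.

**Repair.** After line 3, $\rho=e(q,i+1)-e(p_i,i)$ exceeds $\gamma s$. Put $v=y_0-q$. The guarantee of $P$ gives
$$e(y_0,i+1)-e(p_i,i)\le\frac{\|y_0\|^2}{2(i+1)s}-\frac{\|p_i\|^2}{2is}-\frac{\|y_0-p_i\|^2}{2s}=-\frac{i\,\|y_0-(1+1/i)p_i\|^2}{2(i+1)s}\le-\frac{\|v\|^2}{4s}.$$
The last inequality holds because $\Pi$ is nonexpansive.

Let $D_l=e(y_l,i+1)-e(q,i+1)$, so that $D_0\le-\rho-\|v\|^2/(4s)$. We have $\|y_l-q\|\le2^l\|v\|$ and $\|y_{l+1}\|^2\le2\|y_l\|^2-\|q\|^2+2\|y_l-q\|^2$. Together with (1), these yield
$$D_{l+1}\le2D_l+\beta_0s_l+4^l\|v\|^2\Big(\frac1{s_l}+\frac1{(i+1)s}\Big).$$
Divide by $2^{l+1}$ and sum over $l<j$. Since $j\le a$, and $2^j\le(i+1)/4$ unless the sum is empty,
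$$2^{-j}D_j\le D_0+2a^2\beta_0s+\frac{\|v\|^2}{8s}+\frac{\|v\|^2}{8s}\le-\rho+\frac{\gamma s}2 .$$
Using $\rho>\gamma s$ and $2^j\ge\max\{1,(i+1)/8\}$, we get
$$e(y_j,i+1)\le\gamma is+\rho-2^j\Big(\rho-\frac{\gamma s}2\Big)\le\frac{15}{16}\gamma(i+1)s.$$

The repaired pair is good, and coasting keeps it good up to index $(1+\gamma/128)(i+1)$. There are therefore $O(a/\gamma)$ repairs. Each uses one call to $P$ and $O(a)$ synchronizations. Finally, goodness of $(p_{2^a},2^a)$ is the required inequality with parameter $\beta+2\gamma$. ∎

*Proof of the upper bound in Theorem 3.1.* Let
$$m=\lceil\alpha\rceil,\qquad a=\lceil(\ln\ln T)^2\rceil,\qquad r=\lceil\log_2T/(ma)\rceil.$$

A *phase* starts from an $(s,\beta)$-step $P$ with $\beta\ge\delta$. Set $P^{(0)}=P$. For $0\le t<r$, let $P^{(t+1)}$ be COAST applied to $P^{(t)}$, with $P_0$ equal to $2^{at}$ iterations of $P$. Thus $\beta_0=\beta$ at every level, and $P^{(r)}$ is a $(2^{ar}s,(1+8a^2r)\beta)$-step.

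Apply $m-1$ phases to the basic step. We have $1+8a^2r=(\ln T)^{1+o(1)}$ and $\alpha>m-1$, so all the parameters $\beta$ stay below $1/2$. The final step decreases $F$ by at least $T^{(m-1)/m}/4$ whenever it returns. Iterating it from $0$ must halt within $4T^{1/m}+1$ calls.

It remains to count synchronizations. Suppose that a call to $P$ costs at most $c\ge1$ if it returns, and at most $c^*$ in any case. By Lemma A.2, a returning call to $P^{(r)}$ costs at most
$$c'=O(a/\delta)^r\,c=T^{o(1)}c.$$
A failed test in this phase adds at most $a2^{ar}=T^{1/m+o(1)}$ calls to $P$ and ends the computation. At most one call to $P$ does not return. Hence any call to $P^{(r)}$ costs at most $c'+a2^{ar}c+c^*$.

By induction over the phases, the final step costs $T^{o(1)}$ when it returns and $T^{1/m+o(1)}$ when it halts. The total is $T^{1/m+o(1)}$. ∎

## B A chain with almost constant gradient norm

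Fix an integer $m\ge1$ and $\omega\in(0,1/4]$, and let $k$ be large. Constants may depend on $m$ and $\omega$. The symbol $\nu$ denotes nonnegative quantities of size $k^{-\Omega(1)}$. Put
$$n=\ln k,\qquad\Theta=n^{1-\omega},\qquad\delta_0=n^{2\omega-1},\qquad W=k^{(1+\omega)/(1-\omega)}.$$
Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Write $x_{>s}=(x_{s+1},\dots,x_k)$.

### B.1 A convex potential

The chain will be a minimum of quadratics indexed by
$$\mathcal L=\{0\le\lambda_1\le\dots\le\lambda_k\le\tfrac12\}.$$
The quantities $\mathcal E_u$ below will control its squared gradient norm. Let $\lambda^{[s]}$ be $\lambda$ with all coordinates after the $s$-th replaced by $1/2$.

**Lemma B.1.** *There is a smooth convex $c:\mathcal L\to[0,W]$ such that $\mathcal E_u(\lambda)=-\sum_{i\le u}\lambda_i^2\partial_ic(\lambda)$ satisfies:*

*(a) $\mathcal E_k\le1+\delta_0$;*

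*(b) if $0\le s<u\le k$ and $c(\lambda)\le c(\lambda^{[s]})+k^{\omega/3}$, then $\mathcal E_u(\lambda)\ge1-\delta_0$.*

*Proof.* **Definition.** For $t\in(i-1,i]$, let $\tau(t)=1/(\lambda_i+1/W)$. This function is nonincreasing, with values in $[1,W]$. Define
$$\Lambda(t)=k^{-\omega}+\int_0^t\tau^{\omega-1},\qquad\zeta=\frac{\tau^{\omega-1}}{\Lambda},\qquad\langle f\rangle(t)=\frac1{\Lambda(t)}\int_0^t\tau^{\omega-1}f.$$
The weights in $\langle\cdot\rangle$ have total mass at most one. Also,
$$z(t):=\int_0^t\zeta=\ln\Lambda(t)+\omega n\le2n.$$
Put $y=\langle1/\tau\rangle\le1/\tau$ and $\sigma=(1-\omega)(1-\tau y)\in[0,1-\omega]$. Finally, let
$$E(t)=z(t)-\int_0^t\sigma(l)\zeta(l)\,\varphi\Big(\frac{n^2\tau(t)}{\tau(l)}\Big)dl,\qquad\chi=\frac{e^{-E/\Theta}}\Theta,\qquad c(\lambda)=\int_0^k\tau\zeta\chi.$$
The function $c$ is smooth near $\mathcal L$. Since $\tau\zeta=\tau^\omega/\Lambda\le W^\omega k^\omega=W/k$ and $E\ge0$, we have $0\le c\le W/\Theta$.

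**One scale contributes a bounded amount.** Differentiating in $t$ gives $y'=\zeta(1/\tau-y)\ge0$, so $\sigma\zeta\le\tau y'$. For any $A>0$, the set $\{A\le\tau\le2A\}$ is an interval on which $y\le1/A$. Hence
$$\int_{\{A\le\tau\le2A\}}\sigma\zeta\le2.\tag{2}$$

Let $E_0(t)=\int_0^t(1-\sigma)\zeta$, which is nondecreasing and at least $\omega z(t)$. The difference $E(t)-E_0(t)$ involves only points $l$ with $\tau(t)\le\tau(l)\le n^2\tau(t)$. By (2), $0\le E-E_0=O(\ln n)$. It follows that $\chi(t)\le2\chi(l)$ for $l\le t$, and that
$$\int_0^u(1-\sigma)\zeta\chi=1-e^{-E_0(u)/\Theta}+O\Big(\frac{\ln n}\Theta\Big),\qquad\int_0^k\zeta\chi\le\frac1\omega.\tag{3}$$

**Derivatives.** Any straight line through $\lambda$ replaces $1/\tau$ by $(1+\theta\xi)/\tau$, for some step function $\xi$. Dots denote derivatives in $\theta$ at $0$. Put $\eta^2=\xi^2+\langle\xi^2\rangle$.

The logarithms of $\tau,\Lambda,\zeta$ have first derivatives $O(\eta)$ and second derivatives $O(\eta^2)$. Since $\tau$ is nonincreasing, $\dot y=O(\eta/\tau)$ and $\ddot y=O(\eta^2/\tau)$. Therefore $\dot\sigma=O(\eta)$ and $\ddot\sigma=O(\eta^2)$. We also need
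$$\frac{d}{d\theta}\ln(\tau\zeta)=-\omega\xi-(1-\omega)\langle\xi\rangle,\qquad\frac{d^2}{d\theta^2}\ln(\tau\zeta)\ge\omega\xi^2+\omega(1-\omega)\langle\xi^2\rangle\ge\frac\omega2\eta^2.\tag{4}$$

The integrand in $E(t)$ and its derivatives vanish outside $I(t)=\{l\le t:\tau(l)\ge n^2\tau(t)/2\}$. Consider first the terms in which every derivative falls on $\tau(t)$. They retain the factor $\sigma\zeta$ and are supported on one interval of the form (2). They therefore contribute $O(\eta(t))$ at first order and $O(\eta(t)^2)$ at second order.

The other terms have integrands $O(\zeta(l)\eta(l))$ at first order and $O(\zeta(l)[\eta(l)^2+\eta(l)\eta(t)])$ at second order. Using $\eta(l)\eta(t)\le n\eta(l)^2+\eta(t)^2/n$ and $\int\zeta\le2n$, we obtain
$$|\dot E(t)|\le C\eta(t)+C\int_{I(t)}\eta\zeta,\qquad|\ddot E(t)|\le C\eta(t)^2+Cn\int_{I(t)}\eta^2\zeta.\tag{5}$$

**Convexity.** For $l\in I(t)$ we have $\tau(t)\chi(t)\le4\tau(l)\chi(l)/n^2$. Exchanging the order of integration in (5) gives $\int\tau\zeta\chi|\ddot E|\le C'\int\tau\zeta\chi\eta^2$. The second derivative of a positive function is at least the function times the second derivative of its logarithm. By (4),
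$$\ddot c\ge\int\tau\zeta\chi\Big(\frac\omega2\eta^2-\frac{|\ddot E|}\Theta\Big)\ge\Big(\frac\omega2-\frac{C'}\Theta\Big)\int\tau\zeta\chi\eta^2\ge0.$$

**Parts (a) and (b).** We have $\mathcal E_u=\dot c$ for the choice $\xi=-(1-\tau/W)^2/\tau$ on $(0,u]$ and $\xi=0$ afterwards. Then $0\le-\xi\le1/\tau$ everywhere, and $-\xi\ge1/\tau-2/W$ on $(0,u]$.

The first derivative in (4) thus lies in $[0,(1-\sigma)/\tau]$, and it is at least $(1-\sigma)/\tau-2/W$ on $(0,u]$. Moreover $\eta\le2/\tau$, so (5) gives $\dot E=O(1/\tau)$. Using (3) and $c\le W/\Theta$,
$$1-e^{-E_0(u)/\Theta}-o(\delta_0)\le\mathcal E_u\le1+o(\delta_0).$$
This proves (a). It also proves (b) when $E_0(s+1)\ge\Theta\ln n$.

Suppose instead that $E_0(s+1)<\Theta\ln n$. On $(s,s+1]$ we then have $\chi\ge1/(2n\Theta)$ and $z\le\Theta\ln n/\omega\le\omega n/2$. The latter gives $\tau\zeta\ge1/\Lambda\ge k^{\omega/2}$. Thus
$$\int_s^k\tau\zeta\chi\ge\frac{k^{\omega/2}}{2n\Theta}.$$
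For $\lambda^{[s]}$, the same integral is at most $2/\omega$, by (3) and $\tau\le2$. The integrals over $(0,s]$ coincide. This contradicts the hypothesis of (b). ∎

### B.2 From the potential to a smooth function

**Lemma B.2.** *There is $H:\mathbb R^k\to[0,W/2]$, even in each coordinate and with $1$-Lipschitz gradient, such that:*

*(a) $\|\nabla H\|^2\le1-\delta_0$ everywhere;*

*(b) $\|\nabla H(x)\|^2\ge1-3\delta_0$ if $1\le\|x_{>s}\|^2\le k^{\omega/3}$ for some $0\le s<k$;*

*(c) $\nabla H(x)\ge0$ and $\langle\nabla H(x),x\rangle\le W$ for $x\ge0$.*

*Proof.* Write $\mu_i=\lambda_i/(1-\lambda_i)\in[0,1]$, and set
$$H_0(x)=\frac12\min_{\lambda\in\mathcal L}\Big[c(\lambda)+\sum_i\mu_ix_i^2\Big],\qquad H=(1-\delta_0)H_0.$$
Taking $\lambda=0$ bounds the range.

The function $H_0-\frac12\|x\|^2$ is concave. The function $H_0+\frac12\|x\|^2$ is convex, because $c(\lambda)+\sum_i x_i^2/(1-\lambda_i)$ is jointly convex. A function with both properties has a $1$-Lipschitz gradient (see [13]). For a minimizer $\lambda$, the corresponding quadratic touches $H_0$ from above, so $\partial_iH_0=\mu_ix_i$. This gives (c).

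The direction $(-\lambda_i^2)_i$ is feasible in $\mathcal L$. Optimality in this direction reads $\|\nabla H_0\|^2\le\mathcal E_k\le1+\delta_0$, which gives (a).

For (b), let $u$ be the last index with $\lambda_u<1/2$, or $0$ if there is none. If $u\le s$, then $\|\nabla H_0\|\ge\|x_{>s}\|\ge1$. If $u>s$, the direction $(\lambda_i^2\mathbf 1_{i\le u})_i$ is feasible, and optimality gives $\|\nabla H_0\|^2\ge\mathcal E_u$. Comparison with $\lambda^{[s]}$ shows that $c(\lambda)\le c(\lambda^{[s]})+\|x_{>s}\|^2$, so Lemma B.1(b) applies. In both cases $\|\nabla H\|^2\ge(1-\delta_0)^3$. ∎

### B.3 Gating and stacking

We now stack $m$ chains. Each chain supplies most of the squared gradient norm that the larger chains leave unused.

**Lemma B.3.** *Let $b=Wk^\omega$. There is $h:(\mathbb R^k)^m\to[0,b^m]$, with $O(1)$-Lipschitz gradient, such that:*

*(a) $\|\nabla h\|\le1+\nu$ everywhere;*

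*(b) $\|\nabla h(x)\|^2\ge1-(3\delta_0)^m-\nu$ if all $x_i^j\ge-1$ and all $x_k^j\le1$;*

*(c) $\nabla h(x)$ is within $\nu$ of a vector $v\ge0$ with $\langle v,x\rangle\le b^m$;*

*(d) for any set $I$ of pairs $(j,i)$, on the region where all coordinates outside $I$ are below $1$, $h$ depends only on the $x_i^j$ with $i=1$, $(j,i)\in I$ or $(j,i-1)\in I$.*

*Proof.* **Gating.** For $x\in\mathbb R^k$, put $R=k^{\omega/8}$, $a_i=(x_i-1)_+^2/R^2$ and $A_s=\sum_{i>s}a_i$. Define
$$g_0=\varphi(A_0),\qquad g_s=\varphi(A_s)\big(1-\varphi(a_s-1)\big),\qquad X(x)=\Big(x-\mathbf 1+3\sum_{s=0}^{k-1}g_se_{s+1}\Big)_+ .$$
A nonzero $g_s$ requires $A_s<2$ and, if $s\ge1$, $a_s>2$. So at most one gate is nonzero at any point, and the others have zero gradient there. The map inside the positive part therefore has Jacobian $\mathrm{Id}+O(1/R)$, and this Jacobian is $O(1)$-Lipschitz.

Suppose that $x\ge-\mathbf 1$ and $x_k\le1$, so that $A_{k-1}=0$. If some $A_s$ lies in $[1,4]$, then $R\le\|X_{>s}\|\le2R+3$. Otherwise take the least $s$ with $A_s<1$. Either $s=0$ or $a_s>3$, so $g_s=1$. Then $X_{s+1}=x_{s+1}+2\ge1$ and $\|X_{>s}\|\le R+3$. In both cases Lemma B.2(b) applies to $X(x)$.

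**Stacking.** The function $\sqrt{1-\|\nabla H\|^2}$ is $n$-Lipschitz by Lemma B.2(a). Let $\Psi$ be its convolution with the Gaussian of covariance $k^{-2}\mathrm{Id}$. This changes its values by at most $n/\sqrt k$. The function $\Psi$ takes values in $[0,1]$, is even in each coordinate, and has a gradient that is bounded by $n$ and $nk$-Lipschitz.

Put $X^j=X(x^j/b^{j-1})$, and define
$$h_0=0,\qquad h_j=b^{j-1}H(X^j)+\Psi(X^j)h_{j-1},\qquad h=h_m.$$
By induction, $0\le h_j\le Wb^{j-1}$. In particular $h_{j-1}/b^{j-1}\le k^{-\omega}$.

If $f$ is even in each coordinate and has a Lipschitz gradient, then $x\mapsto f(x_+)$ has gradient $\nabla f(x_+)$. The positive parts therefore create no kinks. The product rule, with $b\ge k$, shows that $\nabla h_j$ is $O(1)$-Lipschitz.

The gradient of $h_j$ in block $j$ is within $\nu$ of $\nabla H(X^j)$. In the earlier blocks it equals $\Psi(X^j)\nabla h_{j-1}$. By induction,
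$$\Big|\,1-\|\nabla h\|^2-\prod_{j=1}^m\big(1-\|\nabla H(X^j)\|^2\big)\Big|\le\nu .$$
This proves (a) and (b).

For (c), take $v^j=\nabla H(X^j)\prod_{l>j}\Psi(X^l)$. Since $x^j\le b^{j-1}(X^j+\mathbf 1)$, we have $\langle v,x\rangle\le mb^{m-1}(W+\sqrt k)\le b^m$.

For (d), if $x_i<1$ and $x_{i-1}<1$, then $a_i=g_{i-1}=X_i=0$, so $X$ does not involve $x_i$. Division by $b^{j-1}\ge1$ preserves both inequalities. ∎

## C Proof of the lower bounds

Let $m=\lfloor\alpha\rfloor+1$. Fix $\omega$ so small that $m(1-2\omega)>\alpha$, and take $k=\lfloor T^{1/(m(1+5\omega))}\rfloor$. We prove that $k/2$ synchronizations, or rounds, are necessary. Letting $\omega\to0$ then gives both theorems. For Theorem 3.1, take $Q=2$ below.

### C.1 The objectives

Put $D=b^{m+1}$, $\kappa=\lceil200D^2\rceil$ and $r=\lceil\log_2Q\rceil+3$. Choose a prime $p\in[r\kappa,2r\kappa]$. Let $\mathcal C\subset\mathbb R^{p^2}$ consist of the normalized indicator vectors of the graphs of polynomials of degree below $r$ over $\mathbb F_p$. These are $p^r$ nonnegative unit vectors, with pairwise inner products at most $1/\kappa$.

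The weight vector $w$ has $mk$ blocks $w_i^j\in\mathbb R^{p^2}$. Draw $u_i^j\in\mathcal C$ independently and uniformly, and put $x_i^j=\langle u_i^j,w_i^j\rangle$. Thus $x=U^\top w$, where $U$ has nonnegative orthonormal columns. Define
$$G(w)=\varphi\Big(\frac{\|w\|}{2D}\Big)h(U^\top w),\qquad\mathcal K=\{w\ge0:\|w\|\le D\},$$
$$F^{\rm loc}=\frac\ell2\operatorname{dist}(\cdot,\mathcal K)^2,\qquad F=F^{\rm loc}-G.$$
Here $\ell\ge3$ is a constant that bounds the Lipschitz constant of $\nabla G$.

These functions are $L$-smooth with $L=2\ell$, and Assumption 3.2 holds. We have $\|\nabla G\|\le B$ for a fixed $B=1+\nu$. The gap of $F$ is at most $b^m\le k^{m(1+4\omega)}$, which is below $\Delta=TB^2/L$ for large $T$.

**Lemma C.1.** *Every solution $w$ has $\|w\|<2D$ and $x_k^j>1$ for some $j$.*

*Proof.* If $\operatorname{dist}(w,\mathcal K)\ge1$, then $\|\nabla F\|\ge3-B>B$. Otherwise $\|w\|<D+1$, all $x_i^j\ge-1$, and
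$$-\nabla F=U\nabla h+\ell(\Pi w-w).$$
The projection is $\Pi w=tw_+$ for some $t\in[1-1/D,1]$, so $\Pi w-w=t(w_+-w)-(1-t)w$. With $v$ from Lemma B.3(c),
$$\langle Uv,\Pi w-w\rangle\ge-(1-t)\langle v,x\rangle\ge-1/b .$$
Hence $\|\nabla F\|^2\ge\|\nabla h\|^2-\nu$. If all $x_k^j\le1$, this is at least $1-(3\delta_0)^m-\nu=1-o(\delta)$, and $w$ is not a solution. ∎

### C.2 Synchronizations

Encode $U$ in a table. A root cell names $u_1^1,\dots,u_1^m$. For $u\in\mathcal C$, cell $(j,i,u)$ is zero unless $u=u_i^j$. In that case it holds a nonzero name of $u_{i+1}^j$, or a fixed nonzero string if $i=k$.

The root is always *visible*. Cell $(j,i,u)$ is visible at $w$ if $\|w\|<5D$ and $\langle u,w_i^j\rangle>1/2$. We use three facts.

1. **At most $mk\kappa$ cells are visible at any point.** If one block had $\kappa$ visible cells, summing their vectors would give $\kappa/2<5D\sqrt{2\kappa}$, contrary to the choice of $\kappa$.
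2. **The cells visible at $w$ determine $G$ near $w$.** For $\|w\|\ge5D$, $G$ vanishes nearby. Otherwise, apply Lemma B.3(d) with $I$ the set of blocks that have a nonzero visible cell.
3. **At a solution, some cell $(j,k,u_k^j)$ is visible.** This is Lemma C.1.

**Lemma C.2.** *An algorithm that reads at most $Z$ cells, in at most $k$ adaptive batches, reads some cell $(j,k,u_k^j)$ with probability at most $Z/p^r$.*

*Proof.* Fix its coins. Consider a modified run, stopped after $Z$ reads, in which batch $t$ receives zero for every cell with $i\ge t$. In this run, batch $t$ depends only on the $u_i^j$ with $i<t$. Each requested cell with $i\ge t$ is therefore nonzero in the true table with probability $p^{-r}$. Outside an event of probability $Z/p^r$, no such cell is requested. The two runs then coincide, and neither reads a cell $(j,k,u_k^j)$. ∎

By facts 1 and 2, a synchronization can be simulated by one batch of at most $mk\kappa$ reads. Add a last batch for the cells visible at the output. By fact 3, an algorithm with fewer than $k$ synchronizations succeeds with probability at most $mk^2\kappa/p^r=o(1)$. Together with the realization below, this proves the lower bound in Theorem 3.1.

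### C.3 Realization with one BN layer

Write each bit of the table as the inner product modulo $2$ of two strings, called *shares*. Their length is a sufficiently large constant times the logarithm of the table length. Each client has weight $1/2$ and holds one sample, which consists of its shares. Let $a_e^c$ denote the shares of cell $e$ held by client $c\in\{1,2\}$.

**Features.** For each cell $e$, choose a smooth Lipschitz $\phi_e\ge0$ that is positive exactly where $e$ is visible. Choose Vandermonde vectors $v_e\in\mathbb R^{mk\kappa}$, any $mk\kappa$ of which are independent.

The BN layer has one group of channels for each client, and one last channel. The feature vector $y_c(w)$ of client $c$ equals
$$\sum_e\phi_e(w)\,v_e\otimes a_e^c$$
in its own group, zero in the other group, and $(-1)^c$ in the last channel. The numbers of weights and of channels are $\operatorname{poly}(T,\log Q)$.

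With pooled statistics, the two BN outputs are $\hat y_1=-\hat y_2=\psi((y_1-y_2)/2)$. Here $\psi(t)=t/\sqrt{t^2+\epsilon_0}$ acts on each channel and is injective. The sign of the last channel identifies the client. So $(w,\hat y_c)$ determines both shares of every visible cell, and hence determines $G$ near $w$. With local statistics, computed at any weights, the last output channel is zero.

**Loss.** Consider the graphs $\{(w,\hat y_c(w))\}$ over all datasets and both clients, together with the hyperplane on which the last channel vanishes. These are finitely many closed sets. Attach to each graph its function $G$, and to the hyperplane the function $0$.

The hyperplane meets no graph. Graphs through a common point carry functions that agree near that point. Every point therefore has a neighborhood that meets only the sets through it, and on which their functions agree. A smooth partition of unity glues these local functions, using $0$ on neighborhoods that meet no set. The result is a bounded $C^1$ function $\Gamma(w,\hat y)$ that equals the attached function on a neighborhood of each set.

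Take the loss $F^{\rm loc}(w)-\Gamma(w,\hat y)$, which is the same map for all datasets. With local statistics it equals $F^{\rm loc}$, whatever weights produced those statistics, so $J=0$. With pooled statistics it equals $F$ and is locally constant in $\hat y$. The backward terms vanish, and both clients have gradient $\nabla F$. Thus Assumption 3.1 holds and $V=0$. The local statistics are Lipschitz in $w$, and there is no sampling noise.

### C.4 Arbitrary protocols

We use the following case of [15, Theorem 5.1].

> There is a constant $C$ with the following property. Let the bits of $z\in\{0,1\}^N$ be shared by inner products of length $g\ge C\log N$. For every two-party protocol with $t$ messages and $Q\le2gN$ bits, there is a randomized algorithm that reads $O(Q/g+1)$ bits of $z$ in $t$ batches. For every $z$, its output is within total variation distance $2^{-\Omega(g)}$ of the protocol's transcript on uniformly random shares of $z$.

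*Proof of Theorem 3.2.* Draw $U$, and then the shares, uniformly. Fix the coins of an $R$-round protocol so that it still succeeds with probability at least $2/3$. The two clients can simulate the server by sending their messages to each other. This gives a two-party protocol with $2R$ messages and at most $Q$ bits, whose transcript determines the output. The table has more than $Q$ bits, so the quoted theorem applies.

Simulate the transcript, and then read the cells visible at the output. This uses $2R+1$ batches and $O(Q)+mk\kappa=o(p^r)$ cells. By fact 3, it reads some cell $(j,k,u_k^j)$ with probability at least $2/3-o(1)$. Lemma C.2 forces $2R+1>k$, that is, $R\ge k/2$. ∎
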